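# The Price of the Kalman-Like Estimator in Remote State Estimation over Hybrid Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a scalar Gaussian autoregressive (AR) source with coefficient $a\neq0$ over one of two channels. The first is a fast Gilbert–Elliott (GE) channel. The second is reliable, has delay $d\ge 2$, and blocks the sensor while in use. Scheduling in this model has been optimized for the Kalman-like estimator, which is jointly optimal in the standard single-channel models. We ask how much is lost by fixing this estimator, when the cost is the long-run average of squared error plus transmission energy. We prove that the worst-case loss factor, over all GE parameters and energy prices, is $\max\{1,|a|\}^{4(d-1)/3}$ up to absolute constants. This order is attained by a memoryless fast channel that on its own keeps the error mean-square stable. There, for fixed $|a|>1$ and energy price at most one, joint design reduces the cost to the order of its cube root. The better estimator sweeps its guess back and forth during an outage, and the sensor times the slow transmission to meet the sweep. The matching converse allows arbitrary encoding and an estimator that knows the whole channel path. For fixed $|a|>1$ we also find the order of both optimal costs, uniformly in $d$ and in a recovery probability bounded away from $0$ and $1$. In that range the loss is large only near the stability boundary of the fast channel.

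*Index Terms:* Remote estimation, hybrid channels, Gilbert–Elliott channel, signaling, majorization.

## I. Introduction

The estimator in a networked control system learns from the packets that arrive and also from those that do not. If the sensor's decisions depend on the source, then silence is informative, and the scheduler and estimator should be designed together. It is much easier to fix the *Kalman-like* estimator, which propagates the last received sample through the source dynamics. The choice of scheduler is then a Markov decision process (MDP).

For a scalar source and one channel, this simplification is usually free. Hajek, Mitzel, and Yang [3] used majorization to prove joint optimality in a paging problem. By related arguments, Lipsa and Martins [4] showed that a symmetric threshold scheduler and the Kalman-like estimator are jointly optimal over a lossless channel. The conclusion extends to energy-harvesting sensors [5] and to packet-drop channels whose state the receiver observes [6], [7]. The work [7] also covers a choice among several memoryless packet-drop channels of equal delay.

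Exceptions are known in other settings. Symmetric scheduling can be beaten when one channel adds noise to the packet [8], or when sensors collide [9]. In Witsenhausen's control problem, signaling beats linear strategies by an unbounded factor [10]. It is also well known that transmission times can carry information [11], [12].

*Hybrid* channels pair a fast lossy link with a slow reliable one. Pan, Bedewy, Sun, and Shroff [2] minimized the age of information over such a pair. Dutta, Singh, and Bhatnagar [1] posed the remote estimation problem. They fix the Kalman-like estimator and study the resulting MDP in four parameter regions. Their source is scalar and Gaussian, there is one sensor, and delivered packets are exact, so one might expect this estimator to lose little.

We ask how much it can lose. We know of no earlier bound in either direction for hybrid channels. Our results are the following.

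1. We identify the worst-case ratio between the best cost with the Kalman-like estimator and the jointly optimal cost. It is $\max\{1,|a|\}^{4(d-1)/3}$ up to absolute constants (Theorem 1). Thus it is bounded for $|a|\le1$, exponential in $d$ for $|a|>1$, and unbounded in $a$ already for $d=2$.

2. We show that this order is attained at the point where the four regions of [1] meet. The construction uses uncoded packets, and its estimator does not observe the channel (Proposition 2).

3. For fixed $|a|>1$ and a recovery probability bounded away from $0$ and $1$, we find the order of both optimal costs on either side of the stability boundary (Theorem 2). This includes fast channels that violate the stability assumption of [1].

4. We give a simpler pair whose cost has a closed form. For every $a\ne0$ and $d\ge2$, it shows that the Kalman-like estimator is strictly suboptimal for some channel and energy price (Proposition 3).

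Section II describes the model. Section III splits time into cycles and solves the MDP at the meeting point of the regions. Section IV proves the two theorems, and Section V evaluates the closed-form pair. Section VI lists what remains open. Three lemmas about a single cycle are proved in the Appendix.

*Notations:* We write $y^+=\max\{y,0\}$ and $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$. Throughout,
$$
\alpha=a^2,\qquad \sigma_k^2=\sum_{i=0}^{k-1}\alpha^i,\qquad S=\sigma_d^2,\qquad B=\sum_{k=0}^{d-1}\sigma_k^2,\qquad R=\max\{1,|a|\}^{4(d-1)/3}.
$$

## II. Problem Formulation

### A. System Model

We use the model of [1]. The source is
$$
x(t+1)=ax(t)+w(t),
$$
where $a\ne0$ and $x(0),w(0),w(1),\dots$ are independent $\mathcal N(0,1)$ variables.

Channel 1 has a state $c(t)\in\{0,1\}$. This is a Markov chain, independent of the source, with transition probabilities $p_{01},p_{10}\in(0,1)$ and a fixed initial state $c(-1)$. A packet sent over Channel 1 at time $t$ arrives at $t+1$ if $c(t)=1$ and is lost otherwise. We put
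$$
q=1-p_{01},\qquad \gamma=\alpha q .
$$
The standing assumption of [1] is $\gamma<1$. We do not impose it.

A packet sent over Channel 2 at time $t$ arrives at $t+d$, and nothing can be sent at times $t+1,\dots,t+d-1$. Times that are not blocked in this way, including $t=0$, are *decision times*. At each decision time the sensor sends $x(t)$ over one of the two channels and pays $\lambda>0$. A *scheduler* makes this choice using the source up to time $t$, the channel states up to time $t-1$, its past actions, and private randomization drawn up to time $t$.

The *age* $A(t)$ is the time since the last delivered packet was generated. We regard $x(-1)=0$ as delivered at time $0$. The Kalman-like estimate and its error are
$$
\hat x^K(t)=a^{A(t)}x(t-A(t)),\qquad \Delta(t)=x(t)-\hat x^K(t).
$$

### B. Optimization Problem

For a scheduler and an estimator $\hat x$, let $J(T)=\sum_{t<T}\mathbb E(x(t)-\hat x(t))^2$. Let $N_1(T)$ and $N_2(T)$ count the transmissions begun before time $T$ on the two channels. The cost of the pair is
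$$
\limsup_{T\to\infty}\frac{J(T)+\lambda\,\mathbb E[N_1(T)+N_2(T)]}{T}. \tag{1}
$$
We compare three infima of (1), each taken over all schedulers.

- For $\zeta^K$, the estimator is $\hat x^K$. This is the problem of [1], with randomization permitted.
- For $\zeta^\star$, the estimator is any function of the delivered samples and their sending and arrival times.
- For $\zeta^\circ$, the estimator is *informed*. It also knows the entire channel path, including its future, and everything the sensor knew when it generated the last delivered packet. This covers every way of encoding packets.

Clearly $\zeta^\circ\le\zeta^\star\le\zeta^K$. All three are finite, since the sensor can always use Channel 2.

## III. Cycle Formulation and the Kalman-Like Benchmark

### A. Cycle Formulation

Let $0=t_0<t_1<\cdots$ be the delivery times. Cycle $i$ consists of the slots $t_i,\dots,t_{i+1}-1$, and its initial age is $1$ or $d$. Let $\mathcal G_i$ be generated by the sensor's information and action at time $t_i-A(t_i)$, together with the channel states before $t_i$. Define
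$$
v=\sigma^2_{A(t_i)}\in\{1,S\},\qquad X_0=\Delta(t_i),\qquad X_{n+1}=aX_n+w(t_i+n).
$$
Let $\tau\in\{0,1,\dots,\infty\}$ be the number of Channel 1 attempts the sensor would make in this cycle before choosing Channel 2, if all of them failed. Let $\Gamma=\min\{n\ge0:c(t_i+n)=1\}$.

Whether a packet is sent and delivered does not depend on the noise that enters after it is generated. Hence the following hold given $\mathcal G_i$.

- $X_0\sim\mathcal N(0,v)$.
- $\tau$ is a stopping time for a filtration to which $X$ is adapted and of which the future noise is independent.
- $(X,\tau)$ is independent of the channel path.

Now condition on both $\mathcal G_i$ and the channel path. Then $\Gamma$ is a constant. So is the offset $b_n=\hat x(t_i+n)-\hat x^K(t_i+n)$ that an informed estimator uses if the cycle is still running.

The cycle has length $\tau+d$ if $\tau\le\Gamma$, and length $\Gamma+1$ otherwise. With $j_n=(n-d+1)^+$, slot $n$ therefore belongs to the cycle on the event
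$$
E_n=\begin{cases}\{\tau\ge j_n\},& n\le\Gamma,\\ \{j_n\le\tau\le\Gamma\},& n>\Gamma.\end{cases} \tag{2}
$$
It contributes $D_n=\mathbb E[(X_n-b_n)^2;E_n]$ to the squared error. Since $\mathbb E[(X_{k+l}-b)^2;\tau=k]\ge\sigma_l^2\,\mathbb P(\tau=k)$ for every $b$, we have
$$
\sum_nD_n\ge B\,\mathbb P(\tau\le\Gamma). \tag{3}
$$

Let $P_j=\mathbb P(\tau\ge j)$. Let $f_j$ be the density of the measure $\mathbb P(X_j\in\cdot\,,\tau\ge j)$, and let $M_j=\|f_j\|_\infty$. When $P_j>0$, put $V_j=(P_j/M_j)^2$. In particular, $V_0=2\pi v$.

**Lemma 1.** *Let $j\le n$ and $P_j>0$. For every event $E\subseteq\{\tau\ge j\}$ and every $b\in\mathbb R$,*
$$
\mathbb E[(X_n-b)^2;E]\ge\frac{\alpha^{n-j}P_jV_j}{12}\Big(\frac{\mathbb P(E)}{P_j}\Big)^3 .
$$

*Proof.* Among measures of mass $P$ with density at most $M$, the second moment about $b$ is smallest for the density $M$ on an interval centered at $b$. Its value is $P^3/(12M^2)$. The measure $\mathbb P(X_n\in\cdot\,,E)$ has density at most $M_j/|a|^{n-j}$, because adding independent noise does not increase the supremum of a density. ∎

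### B. The Junction of the Four Regions

The regions of [1] are determined by the signs of
$$
F=\frac1{1-\gamma}-S,\qquad G=1+\alpha p_{10}S-S,\qquad H=1+\frac{\alpha p_{10}}{1-\gamma}-S.
$$

**Definition 1.** The *junction* is the memoryless channel with $q=p_{10}=\sigma_{d-1}^2/S$.

At the junction $1+\gamma S=S$. Thus $F=G=H=0$ and $\gamma=1-1/S<1$. Define
$$
\lambda_0=\frac{S^2+B-dS}{d-1}=\frac1{d-1}\sum_{l=0}^{d-1}(\sigma_{d+l}^2-S)>0 .
$$
If $|a|\ge1$, then $\sigma^2_{d+l}-S\ge l$, and so $\lambda_0\ge d/2\ge1$.

**Proposition 1.** *At the junction, $\zeta^K=S+\lambda$ for $0<\lambda\le\lambda_0$.*

*Proof.* Let $t<t'$ be consecutive decision times. Given the sensor's information and action at $t$, consider the expectation of
$$
\sum_{t\le s<t'}\Delta(s)^2+S\Delta(t')^2-S\Delta(t)^2 .
$$
For Channel 1 it equals $(1+\gamma S-S)\Delta(t)^2+S=S$. For Channel 2 it equals $B+S^2=dS+(d-1)\lambda_0$.

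Sum over the decision times before $T$. The first decision time at or after $T$ equals $N_1(T)+dN_2(T)$ and is less than $T+d$. So for every scheduler used with $\hat x^K$, the numerator of (1) is
$$
(S+\lambda)T+(d-1)(\lambda_0-\lambda)\,\mathbb EN_2(T)+O\Big(1+\sum_{t=T}^{T+d-1}\mathbb E\Delta(t)^2\Big), \tag{4}
$$
with a constant independent of $T$.

If the cost is finite, the last term is bounded along a subsequence. This gives $\zeta^K\ge S+\lambda$. If Channel 1 is always used, then $N_2=0$, and $\mathbb E\Delta(t)^2$ is bounded because $\gamma<1$. This gives equality. ∎

Thus, at the junction and for these prices, a sensor paired with $\hat x^K$ gains nothing from Channel 2 or from observing the error.

## IV. Joint Design Results

### A. The Sweeping Estimator

In this subsection $|a|>1$. Put
$$
m=\frac{\alpha}{\alpha-1},\qquad \bar\gamma=\max\{1,\gamma\},\qquad \kappa=\max\{1,p_{10}/q\},\qquad \psi(s)=s\cos(\pi s).
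$$
The widening zigzag $\psi$ is borrowed from the linear search problem [13].

**Definition 2.** The *sweeping pair* with parameter $L\in\{1,2,\dots\}$ is as follows.

(i) When the age is $k$, the estimator outputs
$$
\hat x(t)=\hat x^K(t)+\frac{a^k}{\sqrt{\alpha-1}}\;\psi\Big(\frac{(k-2d+1)^+}{L}\Big).
$$

(ii) Whenever the age equals $d$, the sensor computes $Z=\sqrt{\alpha-1}\,a^{-d}\Delta(t)$ and the least $s\ge1$ with $\psi(s)=Z$. It uses Channel 2 if the age reaches $d+\lfloor sL\rfloor$. At all other decision times it uses Channel 1.

Since $\psi(i)=(-1)^ii$ at integers, $s$ exists and $|Z|\le s\le|Z|+2$.

**Proposition 2.** *Let $|a|>1$, $\bar\gamma^L\le e$, and $\kappa q^L\le1/2$. Then the cost of the sweeping pair is at most*
$$
1+\lambda+C\kappa^2m(1-q)\,\bar\gamma^{\,d-1}\,\Xi,\qquad\text{where}\quad \Xi=L+\frac{m^3\alpha^{d-1}}{L^2}
$$
*and $C$ is an absolute constant.*

*Proof.* We have $\Xi\ge m\alpha^{(d-1)/3}$. Using $m\ln\alpha\ge1$ and $e^y\ge ey$, we obtain
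$$
\Xi\ge\max\{m,d/3\}. \tag{5}
$$
An *excursion* starts at a time when the age equals $d$ and lasts until the next delivery.

*Step 1 (error in one excursion).* The variable $Z$ is centered Gaussian with variance $1-\alpha^{-d}$, and it is independent of the channel. Given $Z$ and the channel path, the mean squared error in slot $n$ of the excursion is at most
$$
m\alpha^{d-1+n}\Big[\big(Z-\psi((n-d+1)^+/L)\big)^2+\alpha^{-d}\Big]. \tag{6}
$$
Put $\nu=\lfloor sL\rfloor\ge L$. For $n\le\nu$, slot $n$ is reached with probability at most $\kappa q^n$, and $q^n\alpha^n\le e^s$.

For $n<\nu$, the bracket in (6) is at most $5s^2$.

The slots of the slow transmission are $n=\nu+d-1-l$ with $0\le l<d$. They are reached with probability at most $\kappa q^\nu$. In such a slot, the argument of $\psi$ lies in $[0,s]$ and is within $(l+1)/L$ of $s$. Since $|\psi'|\le5s$ on $[0,s]$, the bracket is at most $25s^2(l+1)^2/L^2+\alpha^{-d}$.

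Now use $\sum_l\alpha^{-l}\le m$ and $\sum_l(l+1)^2\alpha^{-l}\le2m^3$. Given $Z$, the expected total squared error of the excursion is at most
$$
\kappa m\alpha^{d-1}e^s\Big[5s^3L+50s^2\frac{m^3\alpha^{d-1}}{L^2}+m\Big]\le51\,s^3e^s\,\kappa m\alpha^{d-1}\Xi .
$$
Because $s\le|Z|+2$, the mean of $s^3e^s$ is bounded by an absolute constant.

*Step 2 (frequency of excursions).* Let $2\le k\le d$. To reach age $k$ after a Channel 1 delivery, the channel must have one good slot followed by $k-1$ bad slots. The stationary probability of the bad state is at most $\max\{q,p_{10}\}=\kappa q$. So this pattern has frequency at most $\kappa(1-q)q^{k-1}$.

Apart from a possible excursion in the initial cycle, an excursion follows either this pattern with $k=d$ or an excursion that ended on Channel 2. Each excursion ends on Channel 2 with probability at most $\kappa q^L\le1/2$. Excursions therefore start at a long-run rate of at most $2\kappa(1-q)q^{d-1}$. Multiplying by Step 1 bounds their contribution as claimed.

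*Step 3 (remaining slots).* The remaining slots have an age $k<d$ and mean squared error $\sigma_k^2\le m\alpha^{k-1}$. By Step 2 they contribute at most $1+\kappa m(1-q)\bar\gamma^{\,d-1}d$, which is covered by (5). Energy contributes at most $\lambda$. ∎

### B. The Worst-Case Ratio

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for every $a\ne0$ and $d\ge2$.*

1. *For all $p_{01},p_{10}\in(0,1)$ and $\lambda>0$, we have $\zeta^K\le565\,R\,\zeta^\circ$.*
2. *At the junction, for $0<\lambda\le1$, we have $\zeta^K\ge c_0R\,\zeta^\star$.*

*Consequently,*
$$
c_0\max\{1,|a|\}^{4(d-1)/3}\le\sup_{p_{01},p_{10},\lambda}\frac{\zeta^K}{\zeta^\star}\le\sup_{p_{01},p_{10},\lambda}\frac{\zeta^K}{\zeta^\circ}\le565\max\{1,|a|\}^{4(d-1)/3}.
$$

*Proof.* 1) Fix a scheduler and an informed estimator. We build a new scheduler for $\hat x^K$ that uses the channels with the same statistics.

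Let $\mathcal H_i$ be the record of actions and channel states before $t_i$. Let $\Lambda_i$ be the conditional law of $\tau$ given $\mathcal G_i$. Given $\mathcal H_i$, the random law $\Lambda_i$ is independent of the future channel states.

At the start of its $i$th cycle, the new scheduler looks at its own record $h$. It draws a law $\Lambda$ from the conditional distribution of $\Lambda_i$ given $\mathcal H_i=h$. It then follows the stopping rule $\tau'$ that Lemma 2 in the Appendix associates with $\Lambda$ and $v$.

In both systems, consider the triple formed by the record, the law of the stopping time, and the channel path. Given this triple, the stopping time has that law. The next record is a function of the current record, the stopping time, and the channel path. By induction on $i$, the triples have the same distribution in the two systems. In particular, the expected energy spent before any time $T$ is the same.

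Fix $T$. For each cycle with $t_i<T$, apply Lemma 3 in the Appendix with $\Gamma$ replaced by $\min\{\Gamma,T-1-t_i\}$ and the same offsets $b_n$. By (2), this replacement does not affect the slots before $T$. It can only shrink the events $E_n$, and it makes them empty when $t_i+n\ge T+d$.

Let $J'$ denote the total squared error of the new system. Summing over cycles and taking expectations gives
$$
J'(T)\le430R\,J(T+d)+135RB\,\mathbb EN_2(T).
$$
The same summation in (3) gives $B\,\mathbb EN_2(T)\le J(T+d)$. Hence $J'(T)\le565R\,J(T+d)$, which proves part 1.

2) If $\alpha^d<2$, then $R<2$, and $\zeta^K\ge\zeta^\star$ suffices. Suppose that $\alpha^d\ge2$.

At the junction, $\kappa=\bar\gamma=1$ and $1-q=\alpha^{d-1}/S$. Also,
$$
S=m\alpha^{d-1}(1-\alpha^{-d})\ge\tfrac12m\alpha^{d-1},
$$
so $m(1-q)\le2$. Take $L=\lceil m\alpha^{(d-1)/3}\rceil$. Then $q^L\le\alpha^{-m}\le1/e$ and $\Xi\le3m\alpha^{(d-1)/3}$. Proposition 2 gives
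$$
\zeta^\star\le(2+6C)\,m\alpha^{(d-1)/3}.
$$
Proposition 1 gives $\zeta^K\ge S$. Therefore $\zeta^K/\zeta^\star\ge R/(4+12C)$. ∎

**Remark 1.** For fixed $|a|>1$, $R$ is of order $S^{2/3}$. So at the junction with $\lambda\le1$, we have $\zeta^K=S+\lambda$, whereas $\zeta^\star$ and $\zeta^\circ$ are of order $S^{1/3}$.

**Remark 2.** Part 1 does not use the Markov property. It holds for every binary channel process that is independent of the source and of the sensor's randomization.

### C. Intuition Behind the Exponent

Fix $|a|>1$ and let $\gamma\approx1$. During an outage, the error variance grows by the factor $\alpha$ in each slot, while the probability that the outage continues falls by the factor $q\approx1/\alpha$. Each further slot of waiting therefore adds about the same amount to the cost. A slow transmission adds about $S$ times the squared relative error near its end, because the error keeps growing and the fast channel cannot interrupt it.

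By choosing among about $L$ starting times, the sensor can describe the error to relative precision $1/L$. The estimator never sees the starting time. However, after a long silence the likeliest explanation is a slow packet that is about to arrive, since this requires the fewest losses. The sweep decodes on that hypothesis.

The resulting cost is about $L+S/L^2$, which is of order $S^{1/3}$ for the best $L$. The Kalman-like estimator ignores the timing and pays about $S$.

### D. Analysis Away from the Junction

Fix $|a|>1$, $p_{10}\in(0,1)$, $\lambda>0$, and $\varepsilon\in(0,1/2)$. In this subsection and in Lemma 4, the symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on these four numbers. In particular, $S\asymp\alpha^d$.

**Theorem 2.** *Let $d\ge2$ and $p_{01}\in[\varepsilon,1-\varepsilon]$. Put $\delta=|1-\gamma|$, with $1/0=\infty$.*

1. *If $\gamma\le1$, then*
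$$
\zeta^K\asymp\min\{1/\delta,\,S\},\qquad \zeta^\star\asymp\zeta^\circ\asymp\min\{1/\delta,\,S^{1/3}\}.
$$
2. *If $\gamma\ge1$, then*
$$
\zeta^K\asymp\gamma^dS,\qquad \zeta^\star\asymp\zeta^\circ\asymp\gamma^d\,(S^{1/3}+\delta^2S).
$$

*Proof.* *Upper bounds.* If $\gamma<1$, always using Channel 1 with $\hat x^K$ costs $\lesssim\sum_k\gamma^k=1/\delta$.

Let $n_1$ be the least integer with $\kappa q^{n_1}\le1/2$. Then $1\le n_1\lesssim1$. Use $\hat x^K$, and use Channel 2 exactly at age $d+n_1$. One excursion has expected squared error $\lesssim\alpha^{2d}$. Steps 2 and 3 in the proof of Proposition 2 apply to this scheduler as well, and give
$$
\zeta^K\lesssim q^d\alpha^{2d}+d\bar\gamma^d\lesssim\bar\gamma^dS. \tag{7}
$$

For $\zeta^\star$, take $L=\lfloor S^{1/3}\rfloor$ if $\gamma\le1$, and $L=\lfloor\min\{S^{1/3},1/\delta\}\rfloor$ otherwise. Then $\bar\gamma^L\le e$. If $L\ge n_1$, Proposition 2 gives $\zeta^\star\lesssim\bar\gamma^d(L+S/L^2)$, as required. If $L<n_1$, then either $S\lesssim1$, or $\gamma>1$ and $\delta\gtrsim1$. In both cases (7) suffices.

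*Lower bounds.* We treat $\hat x^K$ and informed estimators together. Write the claimed order as $z=\bar\gamma^d\Theta$, where
$$
\Theta=\begin{cases}\min\{1/\delta,S\}&\text{for }\hat x^K,\ \gamma\le1,\\ \min\{1/\delta,S^{1/3}\}&\text{for an informed estimator},\ \gamma\le1,\\ S&\text{for }\hat x^K,\ \gamma>1,\\ S^{1/3}+\delta^2S&\text{for an informed estimator},\ \gamma>1.\end{cases} \tag{8}
$$
Let $I(T)$ be the expected number of cycles that start before $T$. Let $I_d(T)$ be the expected number of those with initial age $d$. Put $h=\lceil S\rceil+2d$. Lemma 4 with $k_0=0$ gives
$$
S\Theta\,I_d(T)\lesssim J(T+h). \tag{9}
$$
We claim that
$$
z\,I(T)\lesssim J(T+h)+S\Theta\,I_d(T+2d). \tag{10}
$$
For $\gamma\le1$, this is again Lemma 4 with $k_0=0$.

For $\gamma>1$, consider one cycle. If $\mathbb P(\tau\ge d\mid\mathcal G_i)\ge1/2$, then Lemma 4 with $k_0=d$ shows that its first $h$ slots cost $\gtrsim z$. Otherwise, with probability $\gtrsim q^d$, the next cycle starts within $2d$ slots and has initial age $d$. Since $q^dS\Theta\asymp z$, (10) follows.

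A cycle has length at most $\Gamma+1$ if it ends on Channel 1, and at most $\Gamma+d$ otherwise. Also $\mathbb E[\Gamma\mid\mathcal G_i]\lesssim1$. Hence
$$
T\lesssim I(T)+d\,(I_d(T)+1).
$$
Finally, $dz\lesssim S\Theta$, because $\bar\gamma/\alpha\le\max\{1/\alpha,1-\varepsilon\}<1$. Combining these facts with (9) and (10) gives $zT\lesssim J(T+h+2d)+dz$. Divide by $T$ and let $T\to\infty$. ∎

For $\gamma\ge1$, the ratio $\zeta^K/\zeta^\star$ is thus of order $\min\{\delta^{-2},S^{2/3}\}$. For $\gamma<1$, Channel 2 starts to improve the order of the cost at $1/\delta\asymp S$ under $\hat x^K$, which is the scale of the boundary $F=0$ in [1]. Under joint design it starts to do so at $1/\delta\asymp S^{1/3}$. For a fixed channel with $\gamma\ne1$, the ratio stays bounded as $d\to\infty$.

## V. Numerical Results

The constants above are too crude to show a gain at small parameter values. We therefore evaluate a pair that signals only one bit.

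Consider the junction and fix an integer $n\ge d$. The sensor uses Channel 2 exactly when the age is $n$ and $\Delta>0$. At age $n+l$, the estimator adds to $\hat x^K$ the offset
$$
a^l\sigma_n\sqrt{2/\pi}\times\begin{cases}(1-q^l)/(1+q^l),&0\le l<d,\\-1,&l\ge d.\end{cases}
$$
At smaller ages it adds nothing.

**Proposition 3.** *This pair has cost*
$$
S+\lambda-\varphi_n\Big[\frac{\sigma_n^2W}{\pi}-\frac{(d-1)(\lambda_0-\lambda)}2\Big],
$$
*where*
$$
W=\gamma^dS+\sum_{l=1}^{d-1}\alpha^l\frac{(1-q^l)^2}{1+q^l},\qquad \varphi_n=\frac{2(1-q)q^{n-1}}{2-q^{n-d}+d(1-q)q^{n-1}} .
$$
*Hence $\zeta^\star<\zeta^K$ at the junction if $|a|\ge1$ and $\lambda\le\lambda_0$, and also if $0<|a|<1$ and $\lambda=\lambda_0$.*

*Proof.* Let $\varphi$ be the long-run frequency of age $n$. Slow transmissions start at rate $\varphi/2$, so Channel 1 delivers at rate $(1-q)(1-d\varphi/2)$. Therefore
$$
\varphi=(1-q)(1-d\varphi/2)\,q^{n-1}+(\varphi/2)\,q^{n-d},
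$$
which gives $\varphi=\varphi_n$.

Since $\gamma<1$, $\mathbb E\Delta(t)^2$ is bounded under this scheduler. By (4), its cost with $\hat x^K$ is $S+\lambda+(d-1)(\lambda_0-\lambda)\varphi_n/2$.

At age $n$, the error is $\mathcal N(0,\sigma_n^2)$. The probability that it is negative and age $n+l$ is then reached is $q^l/2$. The probability that it is positive and age $n+l$ is reached is $1/2$ for $l<d$, and $0$ for $l\ge d$. The offset is thus the conditional mean of $\Delta$ at age $n+l$, and it lowers the mean squared error at that age by its square. Summing over $l$ with these probabilities gives a saving of $\sigma_n^2W/\pi$ per visit to age $n$.

For the last assertion, compare with Proposition 1, and use $\sigma_n\to\infty$ when $|a|\ge1$. ∎

For example, take $a=2$ and $d=4$. The junction has loss probability $21/85$, with $S=85$ and $\lambda_0=2304$. For $n=6$ we have $\sigma_6^2=1365$, $W\approx157.35$, and $\varphi_6\approx7.138\times10^{-4}$. For every $\lambda\le\lambda_0$, this gives
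$$
\zeta^K=85+\lambda,\qquad \zeta^\star<38.7+\lambda .
$$
One signaled bit more than halves the mean squared error, and it uses slightly less energy.

## VI. Conclusion

Over hybrid channels, fixing the Kalman-like estimator costs at most an absolute constant factor when $|a|\le1$. When $|a|>1$, the worst-case factor has order $|a|^{4(d-1)/3}$, and it is attained where the four regions of [1] meet. The gain comes from the starting time of the slow transmission, which is useful to the estimator although it is never observed in advance. Our results determine orders of magnitude. The best constants and the exact form of a jointly optimal pair remain open.

## Appendix

We use the notation of Section III-A. The next lemma replaces any stopping time by a symmetric one with the same law. Its majorization step is the one used in [3], [4]. The random rounding is added to control the error on $\{\tau'=k\}$, which majorization alone does not do.

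**Lemma 2.** *There is a randomized stopping time $\tau'$ for $X$, determined by $a$, $v$, and the law of $\tau$, that has the same law as $\tau$ and satisfies the following. Whenever $j\le k$ and $P_j>0$,*
$$
\mathbb E[X_j^2;\tau'\ge j]\le8P_jV_j, \tag{11}
$$
$$
\mathbb E[X_k^2;\tau'=k]\le2\,\mathbb P(\tau=k)\,\big(8\alpha^{k-j}V_j+\sigma_{k-j}^2\big). \tag{12}
$$

*Proof.* *Step 1 (construction).* Draw $\theta$ uniformly from $(0,1)$. If $P_k\in(2^{-l-1},2^{-l}]$, let
$$
P_k'=\begin{cases}2^{-l},&P_k>(1+\theta)2^{-l-1},\\2^{-l-1},&\text{otherwise.}\end{cases}
$$
If $P_k=0$, let $P_k'=0$. Then $P_0'=1$, the sequence $P'_k$ is nonincreasing, $\mathbb EP_k'=P_k$, and $P_k/2\le P_k'\le2P_k$. Moreover,
$$
P_k'-P_{k+1}'\ \text{ is either }0\text{ or at least }P_k'/2. \tag{13}
$$

Given $\theta$, let $\tau'$ be the first $k$ at which $|X_k|$ exceeds a threshold in $[0,\infty]$. Choose the thresholds successively so that $\mathbb P(\tau'\ge k\mid\theta)=P_k'$. Then $\tau'$ has the law of $\tau$.

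Given $\theta$, let $g_k$ be the density of $X_k$ on $\{\tau'\ge k\}$. It is even and log-concave, since symmetric truncation, scaling, and Gaussian convolution preserve these properties.

*Step 2 (majorization).* For an integrable $f\ge0$, let $\mathcal K_f(r)$ be the supremum of $\int_Uf$ over sets $U$ of Lebesgue measure $r$. We show by induction that $\mathcal K_{f_k/2}\le\mathcal K_{g_k}$. This is clear for $k=0$.

Let $\tilde f_k$ and $\tilde g_k$ be the densities of $X_k$ on $\{\tau>k\}$ and, given $\theta$, on $\{\tau'>k\}$. Then
$$
\mathcal K_{\tilde f_k/2}\le\min\{\mathcal K_{g_k},P_{k+1}/2\}\le\min\{\mathcal K_{g_k},P_{k+1}'\}=\mathcal K_{\tilde g_k}.
$$
Scaling by $a$ preserves this order. So does convolution with the standard Gaussian density $\eta$, as we now check.

Let $\mathcal K_f\le\mathcal K_g$, with $g$ even and unimodal, and let $\sharp$ denote symmetric decreasing rearrangement. The Riesz rearrangement inequality [15, Theorem 3.7] gives
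$$
\int_Uf*\eta\le\int f^\sharp\,(\mathbf 1_{U^\sharp}*\eta).
$$
The function $\mathbf 1_{U^\sharp}*\eta$ is a mixture of indicators of symmetric intervals. On each such interval, $f^\sharp$ has no more mass than $g$. So the right side is at most $\int_{U^\sharp}g*\eta$, which completes the induction.

Dividing by $r$ and letting $r\downarrow0$, we obtain $g_k(0)\ge M_k/2$.

*Step 3 (moments).* An even log-concave function $g$ of mass $P>0$ satisfies
$$
\int x^2g(x)\,dx\le\frac{P^3}{2g(0)^2};
$$
bounds of this kind go back to [14]. To check it, compare $g$ with $g(0)e^{-2g(0)|x|/P}$, which has the same mass and attains equality. By log-concavity, their difference on $(0,\infty)$ is first nonnegative and then nonpositive.

For $P_k>0$, let $U_k=\mathbb E[X_k^2\mid\tau'\ge k,\theta]$. Then
$$
U_k\le\frac{(2P_k)^2}{2(M_k/2)^2}=8V_k .
$$
Averaging $P'_jU_j$ over $\theta$ gives (11).

Symmetric truncation does not increase the conditional second moment, so $U_{k+1}\le\alpha U_k+1$. Hence $U_k\le8\alpha^{k-j}V_j+\sigma^2_{k-j}$. By (13),
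$$
\mathbb E[X_k^2;\tau'=k\mid\theta]\le2(P_k'-P_{k+1}')\,U_k .
$$
Averaging over $\theta$ gives (12). ∎

**Lemma 3.** *Fix a finite $\Gamma$ and offsets $(b_n)$. Let $E_n'$ be the event (2) for the stopping time $\tau'$ of Lemma 2, and let $D_n'=\mathbb E[X_n^2;E_n']$. Then*
$$
\sum_nD_n'\le430R\sum_nD_n+135RB\,\mathbf 1\{v=S\}.
$$

*Proof.* Put $\bar\alpha=\max\{1,\alpha\}$, so that $R^{3/2}=\bar\alpha^{d-1}$. For $0\le i<d$,
$$
\sigma_{d-1}^2=\sigma_i^2+\alpha^i\sigma_{d-1-i}^2\le\bar\alpha^i(\sigma_i^2+\sigma_{d-1-i}^2).
$$
Hence $\sigma^2_{d-1}\sum_{i<d}\bar\alpha^{-i}\le2B$. The sum is at least $S/\bar\alpha^{d-1}$. By the arithmetic–geometric mean inequality, it is also at least $d\bar\alpha^{-(d-1)/2}\ge d/R$. Therefore
$$
S\sigma_{d-1}^2\le2R^{3/2}B,\qquad d\sigma_{d-1}^2\le2RB. \tag{14}
$$

Fix $n$ and write $j=j_n$. We may assume that $\mathbb P(E_n)>0$, since otherwise $D_n'=0$.

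*Case i) $n\le\Gamma$.* By (11), $D_n'\le8\alpha^{n-j}P_jV_j+\sigma_{n-j}^2P_j$. Separating the noise after time $j$ and applying Lemma 1 at time $j$ gives $D_n\ge\alpha^{n-j}P_jV_j/12+\sigma^2_{n-j}P_j$. Thus $D_n'\le96D_n$.

*Case ii) $n>\Gamma$.* Here $j\le\Gamma$ and $n<\Gamma+d$. Propagate (12) from time $k$ to time $n$, and sum over $j\le k\le\Gamma$. This gives
$$
D_n'\le Y_n+2\sigma_{d-1}^2\,\mathbb P(E_n),\qquad\text{where}\quad Y_n=16\alpha^{n-j}V_j\,\mathbb P(E_n). \tag{15}
$$
By (14) and (3),
$$
\sigma_{d-1}^2\sum_{n>\Gamma}\mathbb P(E_n)\le d\sigma_{d-1}^2\,\mathbb P(\tau\le\Gamma)\le2R\sum_nD_n. \tag{16}
$$

Let $y=\mathbb P(E_n)/P_j$. The inequality $3y\le Ry^3+2R^{-1/2}$ and Lemma 1 yield
$$
Y_n\le64R\,D_n+\tfrac{32}3R^{-1/2}\alpha^{n-j}P_jV_j. \tag{17}
$$
There are three subcases.

- Suppose $n\ge d-1$. Then $n-j=d-1$. Since $j\le\Gamma$, we have $E_j\supseteq\{\tau\ge j\}$, and Lemma 1 gives $P_jV_j\le12D_j$. The last term of (17) is therefore at most $128RD_j$. Different $n$ give different $j\le\Gamma$.

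- Suppose $n\le d-2$ and $v=S$. Then $j=0$ and $P_0V_0=2\pi S$. By (14), the last terms of (17) sum to at most $\frac{64\pi}3R^{-1/2}S\sigma_{d-1}^2\le135RB$.

- Suppose $n\le d-2$ and $v=1$. Then $Y_n=32\pi\alpha^n\mathbb P(E_n)\le32\pi\sigma^2_{d-1}\mathbb P(E_n)$, and we use (16) instead of (17).

Adding the two cases, we obtain
$$
\sum_nD_n'\le\big[96+128R+2(2+32\pi)R\big]\sum_nD_n+135RB\,\mathbf 1\{v=S\}.
$$
The bracket is at most $430R$. ∎

**Lemma 4.** *Assume the setting of Theorem 2, with $\Theta$ as in (8). Let $k_0\in\{0,d\}$, and suppose that $\mathbb P(\tau\ge k_0\mid\mathcal G_i)\ge1/2$. Given $\mathcal G_i$, let $\mathcal D$ be the expected squared error in the slots $n<\lceil S\rceil+2d$ of cycle $i$. Then $\mathcal D\gtrsim v\gamma^{k_0}\Theta$.*

*Proof.* All probabilities are conditional on $\mathcal G_i$. Write $\mu_k=\mathbb P(\tau=k)$, and note that $\mathbb P(\Gamma\ge k)\asymp q^k$.

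If $\Gamma\ge k$, then $E_k\supseteq\{\tau\ge k\}$ and $E_{k+d-1}\supseteq\{\tau=k\}$. Apply Lemma 1 with $j=0$ to these two slots, and average over the channel path. For every interval $\mathcal I=\{k_0,\dots,k_0+\ell-1\}$ with $\ell\le\lceil S\rceil$, we get
$$
\mathcal D\gtrsim v\sum_{k\in\mathcal I}\gamma^k\big(P_k^3+S\mu_k^3\big). \tag{18}
$$

For $\hat x^K$ there is a stronger bound. The martingale $\xi_k=a^{-k}X_k$ converges in $L^2$ to a Gaussian variable $\xi$ of variance at least $v$. The increment $\xi_{k+1}-\xi_k$ carries the fraction $1/m$ of the variance of $\xi-\xi_k$. Since $d\ge2$, it follows that
$$
\mathbb E[\xi_{k+d-1}^2;\tau=k]\ge\mathbb E[\xi^2;\tau=k]/m .
$$
As in Lemma 1, $\mathbb E[\xi^2;\tau\in\mathcal I]\gtrsim v\,\mathbb P(\tau\in\mathcal I)^3$. Thus, for $\hat x^K$,
$$
\mathcal D\gtrsim vS\,\mathbb P(\tau\in\mathcal I)^3\min_{k\in\mathcal I}\gamma^k. \tag{19}
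$$

Let $\ell_0=\lceil\Theta\rceil$ if $\gamma\le1$, and $\ell_0=\lceil S\rceil$ otherwise. In both cases $\Theta\lesssim\ell_0\le\lceil S\rceil$, and $\gamma^l\gtrsim1$ for $0\le l\le\ell_0$. For $\gamma\le1$, the last fact uses $\Theta\le1/\delta$ and $\gamma\ge\varepsilon$.

If $P_{k_0+\ell_0}\ge1/4$, then (18) with $\ell=\ell_0$ proves the lemma. Otherwise, let $\ell\le\ell_0$ be the least positive integer with $P_{k_0+\ell}<1/4$. Then $P_k\ge1/4$ for all $k\in\mathcal I$, and $\mathbb P(\tau\in\mathcal I)\ge1/4$.

For $\hat x^K$, (19) gives $\mathcal D\gtrsim v\gamma^{k_0}S$, which suffices.

For an informed estimator, convexity gives $\sum_{\mathcal I}\mu_k^3\ge4^{-3}\ell^{-2}$. By (18),
$$
\mathcal D\gtrsim v\gamma^{k_0}\big(\ell+S/\ell^2\big)\ge v\gamma^{k_0}S^{1/3}.
$$
This suffices when $\gamma\le1$. When $\gamma>1$, Hölder's inequality also gives
$$
4^{-3}\le\Big(\sum_{k\in\mathcal I}\mu_k\Big)^3\le\Big(\sum_{l\ge0}\gamma^{-l/2}\Big)^2\sum_{k\in\mathcal I}\gamma^{k-k_0}\mu_k^3\lesssim\delta^{-2}\sum_{k\in\mathcal I}\gamma^{k-k_0}\mu_k^3 .
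$$
So (18) yields $\mathcal D\gtrsim v\gamma^{k_0}\delta^2S$ as well, and the two bounds together give the claim. ∎
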